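# Geodesic distribution embeddings: What it costs for latent lines to follow optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoencoders of probability distributions often decode straight latent segments into paths that resemble optimal transport. We ask whether the resemblance can be made exact, and at what cost. For Gaussians on $\mathbb R^n$, $n\ge2$, with bounded means and well-conditioned covariances, the answer turns on the regularity of the generator. A Lipschitz generator interpolates exactly with $\Theta(n^2)$ latent coordinates, although the family is curved. A differentiable generator cannot do so in any finite dimension. With $N$ latent coordinates and second derivatives bounded by $\Lambda$, both sufficiently large, the optimal error is
$$\Lambda^{-1}\exp\big(-\Theta(N^{1/(2n-2)})\big).$$
The number $2n-2$ is linear in $n$, while the family has about $n^2/2$ parameters. It arises from a sharp estimate of the approximate rank of the Bures–Wasserstein distance. We also show that, for any family with bounded second moments, accurate smooth interpolation forces $W_2^2$ to be close to a quadratic form in the latent difference.

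## 1 Introduction

A latent space of distributions is most useful when simple operations on codes have a meaning. Fishman, Gowri, Yin, Gootenberg and Abudayyeh [1] introduced *generative distribution embeddings* (GDEs), which pair an encoder of empirical distributions with a conditional generator. On Gaussian data they observed that latent distances correlate with the Wasserstein distance $W_2$, and that latent segments decode to paths close to optimal transport geodesics.

The first observation cannot be exact, because multivariate Gaussians form a curved space [2]. That argument does not apply to the second. When the latent dimension exceeds the dimension of the family, a chord between two codes leaves the encoded manifold, and reconstruction does not constrain the generator there. Extra coordinates might therefore absorb the curvature. How many are needed, and how smooth can the generator be?

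We answer this for Gaussians, with upper and lower bounds of matching order. We also show that the two observations are linked: for a smooth generator, the second implies a version of the first.

## 2 Setting and methods

### 2.1 A motivating example

On the line, the code (mean, standard deviation) makes transport between Gaussians linear. In the plane, consider the rotations of one centered Gaussian with principal standard deviations $a\ne b$. At relative angle $\theta$,
$$W_2^2=2(a^2+b^2)-2\sqrt{(a^2+b^2)^2\cos^2\theta+4a^2b^2\sin^2\theta}.$$
This is not a trigonometric polynomial, so the distance kernel has infinite rank. By Theorem 1, no differentiable generator interpolates even this one-parameter family exactly. By Theorem 3, a Lipschitz generator does.

### 2.2 Measuring interpolation error

A GDE of dimension $N$ consists of maps $\phi:\mathcal P_2(\mathbb R^n)\to\mathbb R^N$ and $\mathcal G:\mathbb R^N\to\mathcal P_2(\mathbb R^n)$. A sample is encoded by applying $\phi$ to its empirical measure. On a family $\mathcal F$ we write $z_P=\phi(P)$, and we fix the latent scale by requiring $|z_P|\le1$.

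Let $[P,Q]_t$ be the law of $(1-t)X+tY$, where $(X,Y)$ is a fixed optimal coupling of $P$ and $Q$. The *interpolation error* is
$$\mathrm{err}=\sup_{P,Q\in\mathcal F,\ t\in[0,1]}W_2\big(\mathcal G((1-t)z_P+tz_Q),\,[P,Q]_t\big).$$
The GDE is *exact* if $\mathrm{err}=0$. The generator is *$\Lambda$-smooth* if $z\mapsto\int(x,xx^\top)\,d\mathcal G(z)$ has a $\Lambda$-Lipschitz derivative. Its outputs need not be Gaussian.

Fix $\kappa>1$ and put
$$K=\{A:\kappa^{-1}I\preceq A\preceq\kappa I\},\qquad \mathcal M=\{\mathcal N(\mu,A):|\mu|\le1,\ A\in K\},\qquad d=\tfrac{n(n+1)}2 .$$
Let $\varepsilon(N,\Lambda)$ be the infimum of the error on $\mathcal M$ over GDEs of dimension $N$ with a $\Lambda$-smooth generator.

> **Proposition 1 (Informal statement of Theorem 3).** An exact GDE for $\mathcal M$ with Lipschitz encoder and generator exists in dimension $n+3d+2$, and none exists below dimension $2d$. For $n\ge2$, no exact GDE has a differentiable generator.

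Our main result quantifies the passage between these two regimes.

> **Proposition 2 (Informal statement of Theorem 4).** For $n\ge2$ and large $N$ and $\Lambda$,
> $$\varepsilon(N,\Lambda)=\Lambda^{-1}\exp\big(-\Theta(N^{1/(2n-2)})\big).$$

The encoders we construct mean-pool $(x,xx^\top)$ and then apply a smooth map. They are therefore distributionally invariant in the sense of [1]. The lower bound in Proposition 2 holds for arbitrary encoders.

## 3 Related work

Approximate transport along latent segments has been reported for deep Wasserstein embeddings [3], Wasserstein Wormhole [4], GDEs [1] and distribution-conditioned transport [5]. Braunsmann et al. [6] regularize manifold autoencoders so that interpolation is accurate between nearby points. The exact results we know concern flat families, such as measures with compatible transport maps [7, 8]. We obtain exactness on a curved family, between endpoints that need not be close.

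Haviv et al. [4] bound the error of *Euclidean* embeddings of Wasserstein distance matrices. That error has a positive floor in every dimension, whereas interpolation error has none. Rana et al. [9] exploit approximate low rank of these matrices and leave conditions for fast spectral decay to future work. Theorem 2 gives the sharp approximation rate for Gaussians.

Several of our tools are borrowed. Theorem 1 is a stable, set-level form of the fact that symmetric Bregman divergences are quadratic [10]. Embeddings whose chords do not cross belong to the theory of $k$-regular maps. Lemma 4 adapts the localization method of Buczyński, Januszkiewicz, Jelisiejew and Michałek [11], who achieve injectivity with $3d$ affine coordinates. We need a Lipschitz estimate, which we get from generic projection of a semialgebraic cone, as in bilipschitz invariant theory [12]. The barycenter argument in Lemma 3 follows [13, 14].

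## 4 Geometric and spectral properties

### 4.1 Interpolation determines distances

Along a transport geodesic, the second moment is a quadratic in $t$ with leading coefficient $W_2^2$. Its endpoint values and initial slope therefore determine the distance. For a differentiable generator, that slope is linear in the latent displacement.

> **Proposition 3 (Informal statement of Theorem 1).** On any family with bounded second moments, a $\Lambda$-smooth GDE with error $\varepsilon$ satisfies
> $$W_2^2(P,Q)=(z_P-z_Q)^\top J(z_P-z_Q)+O(N\sqrt{\varepsilon\Lambda})$$
> for a single symmetric, possibly indefinite, matrix $J$.

### 4.2 The rank of the Gaussian Wasserstein distance

Smooth interpolation thus requires a low-rank approximation of $W_2^2$. Standard polynomial approximation achieves accuracy $\varepsilon$ with rank $O(\log^d(1/\varepsilon))$, and homogeneity lowers $d$ to $d-1$. For $n\ge3$ the true exponent is smaller.

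> **Proposition 4 (Informal statement of Theorem 2).** Uniform approximation of $W_2^2$ on $\mathcal M\times\mathcal M$ to accuracy $\varepsilon$ requires rank $\Theta(\log^{2n-2}(1/\varepsilon))$.

Both bounds come from covariances of rank two, even though $K$ contains only full-rank matrices. The kernel solves a system of sixth-order differential equations whose symbols vanish together exactly on matrices of rank at most two. Conversely, analytic continuation to those matrices produces the kernel $|\langle x,y\rangle|$ on $\mathbb{CP}^{n-1}$, a space of real dimension $2n-2$.

## 5 Applications

**Latent dimension.** The table lists our bounds. The Gaussian benchmark of [1] has $n=5$.

| $n$ | $\dim\mathcal M$ | Least exact Lipschitz dimension | Dimension for error $\varepsilon$ at fixed large $\Lambda$ |
|---|---|---|---|
| 2 | 5 | 6 to 13 | $\Theta(\log^2(1/\varepsilon))$ |
| 5 | 20 | 30 to 52 | $\Theta(\log^8(1/\varepsilon))$ |
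| 10 | 65 | 110 to 177 | $\Theta(\log^{18}(1/\varepsilon))$ |

**Generator regularity.** The limit theorem for the loss in [1] assumes that $\mathcal G$ is differentiable at $z_P$ in an $L^2$ norm on relative densities. By Cauchy–Schwarz, this makes the second moment differentiable wherever the output is Gaussian. By Theorem 3(c), that assumption cannot hold throughout $\mathcal M$ for an exact GDE when $n\ge2$.

**Distance matrices.** Every matrix of squared distances between members of $\mathcal M$, whatever its size, is entrywise within $\varepsilon$ of a matrix of rank $O(\log^{2n-2}(1/\varepsilon))$.

## 6 Discussion

For Gaussians, curvature does not prevent latent lines from being transport geodesics. It forces the generator to have a crease at some code. Each added latent coordinate can make the crease shallower, at a rate set by the approximate rank of $W_2^2$.

**Limitations.** Our results concern what a GDE can represent, and do not show that training finds these representations. Constants depend on $n$ and $\kappa$ and are not optimized. The least exact Lipschitz dimension is determined only up to an asymptotic factor of $3/2$. The lower bounds concern constant-speed interpolation and do not cover reparametrized paths.

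**Extensions.** Theorem 1 applies to general families, so a rank lower bound for any other family yields an interpolation lower bound. It would be interesting to know whether a geodesically convex family with a finite-rank squared distance must be flat.

## A Background

Let $\mathbb S$ denote the symmetric $n\times n$ matrices with the Frobenius norm, and $\mathbb S_+$ the positive definite ones. Let $K'$ be defined like $K$, with $2\kappa$ in place of $\kappa$. Positive constants $c,C$ depend only on $n$ and $\kappa$.

### A.1 Gaussian transport

For positive semidefinite $A,B$, put $F(A,B)=\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}$. This function is symmetric, and real-analytic on $\mathbb S_+^2$. If $A=XX^\top$ and $B=YY^\top$, then $F(A,B)=\operatorname{tr}(X^\top BX)^{1/2}$ is the nuclear norm of $X^\top Y$. We have [2, 14]
$$W_2^2(\mathcal N(\mu,A),\mathcal N(\mu',B))=|\mu-\mu'|^2+\operatorname{tr}A+\operatorname{tr}B-2F(A,B).\tag{1}$$
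For $A,B\in\mathbb S_+$, let $T\in\mathbb S_+$ solve $TAT=B$. Then $\nabla_AF=T/2$. The interpolant is Gaussian, with mean $(1-t)\mu+t\mu'$ and covariance
$$A_t=(1-t)^2A+t^2B+t(1-t)(TA+AT).\tag{2}$$
For covariances in $K'$, $W_2$ is equivalent to the Euclidean distance between parameters.

### A.2 Classical results

**Cayley's identity** [15]. For symmetric $3\times3$ matrices $S\succ0$, let $\partial_S$ have entries $\frac{1+\delta_{ij}}2\,\partial/\partial S_{ij}$. Then
$$\det(\partial_S)(\det S)^\sigma=\sigma(\sigma+\tfrac12)(\sigma+1)(\det S)^{\sigma-1}.$$

**Hilbert functions** [16]. If the complex zero set of a homogeneous ideal $\mathcal I\subset\mathbb R[\xi]$ has affine dimension $e\ge1$, then the degree-$\ell$ part of $\mathbb R[\xi]/\mathcal I$ has dimension $O(\ell^{e-1})$.

**Two-constants theorem** [17]. Let $\Omega\subset\mathbb C$ be a bounded domain containing a nondegenerate compact segment $\Sigma$ and a point $\zeta_0$. There is $\theta\in(0,1]$ such that every holomorphic $g$ with $|g|\le M$ on $\Omega$ and $|g|\le e$ on $\Sigma$ satisfies $|g(\zeta_0)|\le M^{1-\theta}e^\theta$.

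**Kergin interpolation** [18]. Let $f$ be $C^3$ on a convex set containing $x_0,\dots,x_3$, and let $\Delta_j$ be the standard simplex, with volume $1/j!$. The cubic
$$x\mapsto\sum_{j=0}^3\int_{\Delta_j}D^jf\Big(\sum_{i\le j}\lambda_ix_i\Big)[x-x_0,\dots,x-x_{j-1}]\,d\lambda$$
agrees with $f$ at every $x_i$. Applying linear functionals extends this to Hilbert-valued $f$.

**Semialgebraic dimension** [19]. Semialgebraic maps do not increase dimension, and injective ones preserve it. A nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.

## B Theory

### B.1 From interpolation to a quadratic form

**Setting.** Let $\mathcal F$ be any family with $u_P:=\int|x|^2dP\le R^2$ for all $P\in\mathcal F$, where $R\ge1$. For a GDE of dimension $N$, put $q(z)=\int|x|^2d\mathcal G(z)$.

**Theorem 1.** *Assume one of the following.*

*(a) $\mathcal G$ is $\Lambda$-smooth with $\Lambda\ge1$, and $\mathrm{err}\le\varepsilon\le1$. Set $\delta=(6R+4R^2+2\sqrt n)\sqrt{\varepsilon\Lambda}$.*

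*(b) The GDE is exact and $q$ is differentiable at every code. Set $\delta=0$.*

*Then for all $P,Q\in\mathcal F$,*
$$\big|W_2^2(P,Q)-u_Q+u_P+\nabla q(z_P)\cdot(z_Q-z_P)\big|\le\delta.\tag{3}$$
*Moreover, there is a symmetric matrix $J$ such that for all $P,Q\in\mathcal F$,*
$$\big|W_2^2(P,Q)-(z_P-z_Q)^\top J(z_P-z_Q)\big|\le6(4N+1)\delta.$$

*Proof.* **Step 1: The initial slope.** The second moment of $[P,Q]_t$ is
$$u(t)=(1-t)u_P+tu_Q-t(1-t)W_2^2(P,Q).$$
Put $z_t=(1-t)z_P+tz_Q$. In case (b), $q(z_t)=u(t)$, and differentiating at $0$ gives (3). This also covers case (a) with $\varepsilon=0$.

Otherwise, recall that the square root of the second moment is the $W_2$ distance to the point mass at $0$. Hence $|q(z_t)-u(t)|\le3R\varepsilon$. Also, $\nabla q$ is $\sqrt n\Lambda$-Lipschitz, $|z_Q-z_P|\le2$ and $W_2^2\le4R^2$. Comparing difference quotients gives
$$|\nabla q(z_P)\cdot(z_Q-z_P)-u'(0)|\le6R\varepsilon/t+(2\sqrt n\Lambda+4R^2)t.$$
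Taking $t=\sqrt{\varepsilon/\Lambda}$ proves (3).

**Step 2: Symmetry.** Fix $O\in\mathcal F$ and translate the latent space so that $z_O=0$. Define
$$\Gamma(P,Q)=\tfrac12\big(W_2^2(P,O)+W_2^2(O,Q)-W_2^2(P,Q)\big),\qquad y_P=\tfrac12\big(\nabla q(z_P)-\nabla q(z_O)\big).$$
Three uses of (3) give $|\Gamma(P,Q)-y_P\cdot z_Q|\le3\delta/2$. Since $\Gamma$ is symmetric, $|y_P\cdot z_Q-y_Q\cdot z_P|\le3\delta$.

Choose codes $z_{Q_j}$ forming a basis of the span of all codes, with volume at least half the supremum over such bases. By Cramer's rule, $z_Q=\sum_jc_j(z_Q)z_{Q_j}$, where the $c_j$ are linear and $|c_j(z_Q)|\le2$. The bilinear form $b(z,z')=\sum_jc_j(z')\,y_{Q_j}\cdot z$ therefore satisfies
$$|\Gamma(P,Q)-b(z_P,z_Q)|\le\tfrac32\delta+6N\delta.$$
Finally, $W_2^2(P,Q)=\Gamma(P,P)+\Gamma(Q,Q)-\Gamma(P,Q)-\Gamma(Q,P)$. Take $J$ to represent the symmetric part of $b$. ∎

### B.2 The approximate rank of the Gaussian kernel

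**Setting.** A kernel on $X\times Y$ has rank at most $N$ if it has the form $\sum_{i\le N}f_i(x)g_i(y)$, with complex values allowed. For a bounded kernel $k$, let $w_N(k)$ be its uniform distance from the kernels of rank at most $N$. Equivalently,
$$w_N(k)=\inf_V\sup_x\operatorname{dist}(k(x,\cdot),V),$$
where $V$ ranges over subspaces of $\ell^\infty(Y)$ of dimension at most $N$. This quantity is unchanged by transposing $k$, and does not increase under restriction.

**Theorem 2.** *For $n\ge2$ and $N\ge1$,*
$$c\exp(-CN^{1/(2n-2)})\le w_N(F|_{K\times K})\le C\exp(-cN^{1/(2n-2)}).$$

By (1), $W_2^2+2F$ has rank at most $n+2$. The same bounds therefore hold for $W_2^2$ on $\mathcal M\times\mathcal M$.

We prove the upper bound in a stronger form. Let $H$ be the real Sobolev space $H^s(\operatorname{int}K')$, with a fixed integer $s>d/2+4$, so that $H$ embeds in $C^4(K')$. Put $f_B=F(\cdot,B)$. The map $f:B\mapsto f_B$ is smooth from $\mathbb S_+$ to $H$.

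**Lemma 1.** *For each $\ell\ge1$ there is an orthogonal projection $\pi$ of $H$, of rank at most $C\ell^{2n-2}$, with $\|(1-\pi)f\|_{C^3(K;H)}\le C2^{-\ell}$.*

*Proof.* **Step 1: Differential equations.** For $U\in\mathbb R^{n\times3}$ of rank three, define
$$D_Ug(A)=\det(\partial_S)^2g(A+USU^\top)\big|_{S=0}.$$
This is a homogeneous constant-coefficient operator with symbol $\det(U^\top\xi U)^2$. For $n=2$ there are no such operators.

Applying Cayley's identity twice produces a coefficient divisible by $\sigma^2$. Differentiating at $\sigma=0$ gives $\det(\partial_S)^2\log\det S=0$. For $M\in\mathbb S_+$,
$$\det(M+USU^\top)=\det M\,\det(U^\top M^{-1}U)\,\det\big(S+(U^\top M^{-1}U)^{-1}\big).$$
Hence $D_U\log\det=0$ on $\mathbb S_+$.

The integral $\int_0^\infty\log(1+\lambda/\tau^2)\,d\tau$ is a constant multiple of $\sqrt\lambda$. Summing over the eigenvalues of $AB$ shows that $F(A,B)$ is a constant multiple of
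$$\int_0^\infty\big[\log\det(A+\tau^2B^{-1})-\log\det(\tau^2B^{-1})\big]\,d\tau.$$
Every $A$-derivative of positive order of the integrand is $O((1+\tau^2)^{-1})$, locally uniformly in $A$. We may differentiate under the integral, and obtain $D_Uf_B=0$.

Let $\mathcal S$ be the space of real-analytic functions on $\mathbb S_+$ that are homogeneous of degree $1/2$ and annihilated by every $D_U$. It contains $f_B$ and all its derivatives in $B$.

**Step 2: Counting Taylor polynomials.** Let $\mathcal I$ be the ideal generated by the symbols. If $\det(U^\top\xi U)$ vanishes for all real $U$, it vanishes for all complex $U$. A complex symmetric matrix is congruent to a diagonal one, so this happens exactly when $\operatorname{rank}\xi\le2$. These matrices form a variety of dimension $2n-1$. This is also true for $n=2$, where $\mathcal I=0$.

Under the nondegenerate pairing $(a,g)\mapsto a(\partial)g$ on forms of degree $\ell$, the forms killed by all $D_U$ annihilate $\mathcal I_\ell$. By the bound on Hilbert functions, they span a space of dimension at most $C\ell^{2n-2}$.

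For $g\in\mathcal S$, expand $g(A_0+E)=\sum_jg_j(E)$ into homogeneous parts. Each $g_j$ is killed by all $D_U$. Euler's identity gives
$$Dg_{j+1}(E)[A_0]=(\tfrac12-j)\,g_j(E),$$
so $g_\ell$ determines $g_0,\dots,g_{\ell-1}$. The degree-$\ell$ Taylor polynomials at $A_0$ of members of $\mathcal S$ therefore form a space of dimension at most $C\ell^{2n-2}$.

**Step 3: Patching.** Consider the functions $\partial_B^\gamma f_B$ with $B\in K$ and $|\gamma|\le3$. By compactness there is $r>0$ such that they extend holomorphically, with a common bound, to the complex ball of radius $4r$ about each point of $K'$. Their Taylor remainders are at most $C2^{-\ell}$ on the ball of radius $2r$. By Cauchy's estimates, the same holds for derivatives of order at most $s$ on the ball of radius $r$.

Cover $K'$ by finitely many balls of radius $r$, and fix a subordinate smooth partition of unity. Multiply each local space of Taylor polynomials by the corresponding cutoff, and let $\pi$ project onto the sum of the resulting spaces. ∎

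For the lower bound we transfer approximations from one domain to another.

**Lemma 2.** *Let $\Omega,\Sigma,\zeta_0,\theta$ be as in the two-constants theorem. Let $k$ and $k'$ be bounded kernels on $X\times Y$ and $X'\times Y$. Suppose that for each $x'\in X'$ there is a function $h(\zeta,y)$, holomorphic in $\zeta\in\Omega$ and bounded by $M$, such that*

- *$h(\zeta_0,\cdot)=k'(x',\cdot)$, and*
- *$h(\zeta,\cdot)$ is a row of $k$ for every $\zeta\in\Sigma$.*

*Then $w_N(k')\le M^{1-\theta}w_N(k)^\theta$ for all $N$.*

*Proof.* By Cauchy's estimates, $\zeta\mapsto h(\zeta,\cdot)$ is holomorphic into $\ell^\infty(Y)$. Suppose every row of $k$ is within $e$ of a subspace $V$. If $\lambda$ is a functional of norm one vanishing on $V$, the two-constants theorem applied to $\lambda(h(\zeta,\cdot))$ gives $|\lambda(k'(x',\cdot))|\le M^{1-\theta}e^\theta$. By Hahn–Banach, this bounds the distance from $k'(x',\cdot)$ to $V$. ∎

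*Proof of Theorem 2.* The upper bound follows from Lemma 1, using the kernel $(\pi f_B)(A)$.

For the lower bound, let $X_0=[e_1,e_2]\in\mathbb R^{n\times2}$ and $\mathcal X=\{X:|X-X_0|\le1/10\}$. We apply Lemma 2 four times, with constants independent of $N$.

**Step 1: Moving the first argument to rank two.** For $X\in\mathcal X$ and $B\in K$, put
$$h(\zeta)=F\big((1-\zeta^2)XX^\top+\zeta^2I,\ B\big),\qquad0\le\zeta\le1.$$
The first argument lies in $K$ for all $\zeta$ in a fixed interval ending at $1$. We claim that $h$ extends real-analytically in $(\zeta,X,B)$ to a neighborhood of $[0,1]\times\mathcal X\times K$. This is clear where $\zeta>0$.

Near $\zeta=0$, let $M(u)=B^{1/2}((1-u)XX^\top+uI)B^{1/2}$, so that $h(\zeta)=\operatorname{tr}M(\zeta^2)^{1/2}$. The matrix $M(0)$ has rank two. The spectral projection $\Pi(u)$ onto the $n-2$ eigenvalues of $M(u)$ near zero is jointly analytic in $(u,X,B)$, by the Riesz formula.

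Since $\Pi M\Pi$ vanishes at $u=0$, it equals $uE(u)$ with $E$ analytic. Moreover $E(0)=\Pi(0)B\Pi(0)$, which is positive definite on the range of $\Pi(0)$. For small $\zeta\ge0$, with all matrices evaluated at $u=\zeta^2$,
$$h(\zeta)=\operatorname{tr}\big(M(I-\Pi)+\Pi\big)^{1/2}-(n-2)+\zeta\Big[\operatorname{tr}(E+I-\Pi)^{1/2}-2\Big].$$
Both matrices under the square roots are positive definite, which proves the claim.

By compactness, $h$ extends holomorphically in $\zeta$ to a fixed neighborhood of $[0,1]$, with a uniform bound. Lemma 2 with $\zeta_0=0$ takes us from $F|_{K\times K}$ to the kernel $F(XX^\top,B)$ on $\mathcal X\times K$.

**Step 2: Moving the second argument.** For $X,Y\in\mathcal X$, both $X^\top Y$ and $X^\top X$ are within $0.21$ of $I_2$ in operator norm. Hence $X^\top((1-\zeta)YY^\top+\zeta I)X$ is positive definite for $\zeta\in[0,1]$, and the trace of its square root is jointly analytic. The matrix $(1-\zeta)YY^\top+\zeta I$ lies in $K$ for $\zeta$ near $1$. Lemma 2 in the second variable takes us to $F(XX^\top,YY^\top)$ on $\mathcal X\times\mathcal X$.

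**Step 3: A complex inner product.** A real $2\times2$ matrix $G$ with positive determinant has nuclear norm
$$\sqrt{|G|^2+2\det G}=|G_{11}+G_{22}+i(G_{12}-G_{21})|.$$
Identify $X$ with $x=Xe_1+iXe_2\in\mathbb C^n$, and likewise $Y$ with $y$ and $X_0$ with $x_0$. Then $F(XX^\top,YY^\top)=|x^*y|$.

Restrict to $x=x_0+\sqrt2z$ and $y=x_0+\sqrt2w$, where $z,w\in x_0^\perp\cong\mathbb C^{n-1}$ have norm at most $1/20$. The kernel becomes $2|1+z^*w|$.

**Step 4: Complexification.** For $a=(a',a'')$ and $b=(b',b'')$ in $\mathbb C^{n-1}\times\mathbb C^{n-1}$, put $\|a\|=\max(|a'|,|a''|)$ and
$$k(a,b)=(1+a'\cdot b')^{1/2}(1+a''\cdot b'')^{1/2},$$
where the dot product is bilinear. This function is holomorphic and bounded by $2$ for $\|a\|,\|b\|<1/2$. On the real subspace $L=\{(\bar z,z)\}$ we have $k((\bar z,z),(w,\bar w))=|1+z^*w|$.

Every $a$ can be written $a_1+ia_2$, with $a_j\in L$ and $\|a_j\|\le\|a\|$. If $\|a\|\le1/40$, the path $a_1+\zeta a_2$ lies in $L$ and has norm at most $1/20$ for $\zeta\in[-1,1]$. Its norm is at most $3/40$ for $|\zeta|<2$. Apply Lemma 2 in each variable, with $\zeta_0=i$.

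Together, Steps 1–4 give
$$w_N(k|_{\mathbb T\times\mathbb T})\le C\,w_N(F|_{K\times K})^{c},\tag{4}$$
where $\mathbb T$ is the torus on which all $2n-2$ coordinates have modulus $r=1/(40\sqrt n)$.

**Step 5: Fourier coefficients.** Writing $a_j=re^{i\vartheta_j}$ and $b_j=re^{-i\psi_j}$, we have the absolutely convergent expansion
$$k=\sum_{\alpha,\beta\in\mathbb N^{n-1}}c_\alpha c_\beta\,e^{i(\alpha,\beta)\cdot(\vartheta-\psi)},\qquad c_\alpha=\binom{1/2}{|\alpha|}\frac{|\alpha|!}{\alpha!}\,r^{2|\alpha|}.$$
Since $|\binom{1/2}j|\ge4^{-j}$, we have $|c_\alpha|\ge(r/2)^{2|\alpha|}$. Take $\ell=\lfloor N^{1/(2n-2)}\rfloor$. More than $N$ pairs $(\alpha,\beta)$ have all entries at most $\ell$, and each satisfies $|c_\alpha c_\beta|\ge(r/2)^{4(n-1)\ell}$.

Restrict $k$ to a uniform grid of angles and divide the resulting matrix by its order. The discrete Fourier transform diagonalizes this matrix. As the grid is refined, the eigenvalue indexed by $(\alpha,\beta)$ tends to $c_\alpha c_\beta$. An entrywise error $e$ in $k$ changes the normalized matrix by at most $e$ in operator norm. The Eckart–Young theorem therefore gives
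$$w_N(k|_{\mathbb T\times\mathbb T})\ge(r/2)^{4(n-1)\ell}.$$
Combining this with (4) completes the proof. ∎

### B.3 Exact interpolation

**Motivation.** A point on a latent chord should determine the weighted pair $\nu=(1-t)\delta_A+t\delta_B$ stably enough to compute its barycenter $A_t$. We first recover $A_t$ from the element $h_\nu=\int f_B\,d\nu(B)$ of $H$. We then control $h_\nu$ by finitely many moments.

**Lemma 3.** *There is a Lipschitz map $\Psi:H\to\mathbb S$ with Lipschitz derivative such that $\Psi((1-t)f_A+tf_B)=A_t\in K$ for all $A,B\in K$ and $t\in[0,1]$.*

*Proof.* Let $\mathcal C=\{h_\nu:\nu\text{ a probability measure on }K\}$, a compact convex subset of $H$. Put $\mathcal L_h(S)=\operatorname{tr}S-2h(S)$.

In an eigenbasis of $S$, the Hessian of $\operatorname{tr}S^{1/2}$ is
$$E\mapsto-\sum_{i,j}\frac{E_{ij}^2}{2\sqrt{\lambda_i\lambda_j}(\sqrt{\lambda_i}+\sqrt{\lambda_j})}.$$
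So for $h\in\mathcal C$, the function $\mathcal L_h$ is strictly convex on $\mathbb S_+$, with Hessian at least $c$ on $K'$. Its critical points are the fixed points of $S\mapsto\int(S^{1/2}BS^{1/2})^{1/2}d\nu(B)$. This map preserves $K$. By Brouwer's theorem, the unique minimizer of $\mathcal L_h$ lies in $K$.

For $h=(1-t)f_A+tf_B$, identify covariances with centered Gaussians. Up to a constant, $\mathcal L_h(S)$ equals $(1-t)W_2^2(S,A)+tW_2^2(S,B)$. By the triangle inequality this is at least $t(1-t)W_2^2(A,B)$, and equality holds at $A_t$. Thus the minimizer is $A_t$.

Since $H$ embeds in $C^4(K')$, there is $r_0>0$ with the following property. Whenever $\operatorname{dist}(h,\mathcal C)<2r_0$, the function $\mathcal L_h$ is uniformly strongly convex on $K'$ and has an interior minimizer $\Psi_0(h)$. By the implicit function theorem, $\Psi_0$ has bounded first and second derivatives on this convex neighborhood.

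Put $\Psi=\chi(\operatorname{dist}(\cdot,\mathcal C)^2)\,\Psi_0$, extended by zero, where $\chi$ is smooth, $\chi(0)=1$ and $\chi=0$ on $[r_0^2,\infty)$. The squared distance to a closed convex subset of a Hilbert space has a $2$-Lipschitz gradient, so $\Psi$ has the required regularity. ∎

**Lemma 4.** *There is a polynomial map $p:\mathbb S\to\mathbb R^{3d+2}$ of degree at most three such that*
$$\Big\|\int g\,d\sigma\Big\|\le C\|g\|_{C^3(K;H)}\Big|\int p\,d\sigma\Big|$$
*for every $g\in C^3(K;H)$ and every signed measure $\sigma$ of total mass zero supported on at most four points of $K$.*

*Proof.* Identify $\mathbb S$ with $\mathbb R^d$, and let $v(x)$ list the monomials of degrees $1$ to $3$. Replace $g$ by its Kergin interpolant at the atoms of $\sigma$. The coefficients of this cubic are bounded by $C\|g\|_{C^3}$, which proves the inequality with $v$ in place of $p$.

To reduce the dimension, consider the semialgebraic set
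$$Z=\Big\{\Big(x_0,\dots,x_3,\sum_ic_iv(x_i)\Big):x_i\in\mathbb R^d,\ \sum_ic_i=0\Big\},\qquad\dim Z\le4d+3,$$
and the closed cone $Z_0=\{y:(0,0,0,0,y)\in\overline Z\}$.

We have $v(x'+x)=M_xv(x')+v(x)$, where the matrix $M_x$ is invertible and polynomial in $x$. Translating all four points by $x$ and replacing $y$ by $M_xy$ therefore preserves $Z$. Hence
$$(x,y)\mapsto(x,x,x,x,M_xy)$$
injects $\mathbb R^d\times(Z_0\setminus\{0\})$ into $\overline Z$. The image avoids $Z$, because the fiber of $Z$ over four equal points is $\{0\}$. It follows that $\dim Z_0\le3d+2$.

The unit vectors of $Z_0$ form a set of dimension at most $3d+1$. Annihilating a given one imposes $3d+2$ independent conditions on a linear map $L$ into $\mathbb R^{3d+2}$. So some $L$ satisfies $\ker L\cap Z_0=\{0\}$.

There are then $\rho,c>0$ such that $|Ly|\ge c|y|$ whenever $(x_0,\dots,x_3,y)\in Z$ and all $x_i\in\rho K$. Otherwise, letting $\rho,c\to0$ and normalizing $y$ would produce a unit vector in $Z_0\cap\ker L$. Take $p(x)=Lv(\rho x)$. Since $v(\rho x)$ is a fixed invertible diagonal transformation of $v(x)$, the claim follows. ∎

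**Theorem 3.** *Let $N_0=n+3d+2$.*

*(a) There is an exact GDE for $\mathcal M$ of dimension $N_0$, with $\phi|_{\mathcal M}$ and $\mathcal G$ Lipschitz for $W_2$.*

*(b) Every exact GDE for $\mathcal M$ with $\phi|_{\mathcal M}$ and $\mathcal G$ Lipschitz has $N\ge2d=n^2+n$.*

*(c) If $n\ge2$, then for every exact GDE for $\mathcal M$, the second moment $q$ fails to be differentiable at some code.*

*Proof.* **Step 1: Construction (a).** For a probability measure $\nu$ on at most two points of $K$, put $y_\nu=\int p\,d\nu$. Lemmas 3 and 4 give
$$|\Psi(h_\nu)-\Psi(h_{\nu'})|\le C|y_\nu-y_{\nu'}|.$$
Thus $y_\nu\mapsto\Psi(h_\nu)$ is well defined and Lipschitz. Extend it by Kirszbraun's theorem and project onto $K$, obtaining a Lipschitz map $g:\mathbb R^{3d+2}\to K$.

Encode a law with mean $\mu$ and covariance $A$ as $(\mu,p(A))$, and set $\mathcal G(\mu,y)=\mathcal N(\mu,g(y))$. This GDE is exact. A fixed rescaling puts its codes in the unit ball.

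**Step 2: The dimension bound (b).** View $\phi|_{\mathcal M}$ as a Lipschitz function of the $n+d$ parameters. By Rademacher's theorem, we can choose interior points of differentiability $P,Q$, with covariances $A,B$, for which $T$ has simple eigenvalues. The space
$$\mathcal Z=\{((a,\alpha),(b,\beta)):D\phi_P(a,\alpha)=D\phi_Q(b,\beta)\}$$
has dimension at least $2(n+d)-N$. We show that $\dim\mathcal Z\le2n$.

Take an element of $\mathcal Z$ and $t\in(0,1)$. Perturb the parameters of $P$ by $\tau t(a,\alpha)$ and those of $Q$ by $-\tau(1-t)(b,\beta)$. The latent point at time $t$ changes by $o(\tau)$. Since $\mathcal G$ is Lipschitz and the GDE is exact, so does the interpolant.

Comparing means gives $a=b$. With $G(A,B)=TA+AT$, differentiating (2) gives
$$(1-t)(\alpha-D_BG[\beta])=t(\beta-D_AG[\alpha]).$$
This holds for every $t$, so both brackets vanish. Put $S=D_BT[\beta]$ and $S'=D_AT[\alpha]$. The two vanishing brackets and the two derivatives of $TAT=B$ read
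$$\alpha=SA+AS,\qquad\beta=S'A+AS'+T\alpha+\alpha T,$$
$$\beta=SAT+TAS,\qquad0=S'AT+TAS'+T\alpha T.$$
For $\Xi=(S'+TS)A$, substitution gives $\Xi+\Xi^\top=0$ and $\Xi T+T\Xi^\top=0$. So $\Xi$ is antisymmetric and commutes with $T$. Since $T$ is symmetric with simple eigenvalues, $\Xi=0$.

Hence $TS=-S'$ is symmetric, and $S$ commutes with $T$. Such matrices $S$ form an $n$-dimensional space, and $S$ determines $\alpha$ and $\beta$. Together with $a=b$, this gives $\dim\mathcal Z\le2n$.

**Step 3: Nondifferentiability (c).** For centered Gaussians, (3) reads
$$\big|F(A,B)-\operatorname{tr}A-\tfrac12\nabla q(z_A)\cdot(z_B-z_A)\big|\le\delta/2.$$
Under either hypothesis of Theorem 1, it follows that
$$w_{N+1}(F|_{K\times K})\le\delta/2.\tag{5}$$
If $q$ were differentiable at every code, we could take $\delta=0$, contradicting Theorem 2. ∎

### B.4 The optimal error of a smooth generator

**Theorem 4.** *Let $n\ge2$. For all $N\ge1$ and $\Lambda\ge1$,*
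$$\varepsilon(N,\Lambda)\ge\frac c\Lambda\exp(-CN^{1/(2n-2)}).$$
*There is $\Lambda_0=\Lambda_0(n,\kappa)$ such that, for all $N\ge N_0$ and $\Lambda\ge\Lambda_0$,*
$$\varepsilon(N,\Lambda)\le\frac C\Lambda\exp(-cN^{1/(2n-2)}).$$

*Proof.* **Step 1: The lower bound.** It suffices to consider a $\Lambda$-smooth GDE with error $\varepsilon\le1$. By (5), $w_{N+1}(F|_{K\times K})\le C\sqrt{\varepsilon\Lambda}$. Now apply Theorem 2.

**Step 2: A residual with small Lipschitz constant.** By Lemma 1 there is an orthogonal projection $\pi$ of rank at most $N-N_0$ with
$$\|(1-\pi)f\|_{C^3(K;H)}\le\eta:=C\exp(-cN^{1/(2n-2)}).$$
For bounded $N$ we may take $\pi=0$ and enlarge $C$.

For a probability measure $\nu$ on at most two points of $K$, define
$$r_\nu=\Psi(h_\nu)-\Psi(\pi h_\nu)=\int_0^1D\Psi\big(\pi h_\nu+u(1-\pi)h_\nu\big)\big[(1-\pi)h_\nu\big]\,du.$$
The derivative $D\Psi$ is bounded and Lipschitz, and $\|(1-\pi)h_\nu\|\le\eta$. Therefore
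$$|r_\nu-r_{\nu'}|\le C\eta\|h_\nu-h_{\nu'}\|+C\|(1-\pi)(h_\nu-h_{\nu'})\|\le C\eta\,|y_\nu-y_{\nu'}|,$$
where the last step applies Lemma 4 to $f$ and to $(1-\pi)f$.

Extend $y_\nu\mapsto r_\nu$ to a $C\eta$-Lipschitz map $r$ on $\mathbb R^{3d+2}$, and let $r_\tau$ be its mollification at scale $\tau$. The dimension of this space does not depend on $N$, so
$$|r_\tau-r|\le C\eta\tau,\qquad\|Dr_\tau\|\le C\eta,\qquad\|D^2r_\tau\|\le C\eta/\tau.$$

**Step 3: The encoder and generator.** Let $\chi:\mathbb S\to[0,1]$ be smooth, equal to $1$ on $K$ and supported in $K'$. The map $\Theta(S)=\chi(S)S+(1-\chi(S))I$ fixes $K$, takes values in $K'$ and has bounded derivatives.

Use the Euclidean latent space $\mathbb R^n\oplus\mathbb R^{3d+2}\oplus\pi H$, padded with unused coordinates. For a law $P$ with mean $\mu$ and covariance $A$, set
$$\phi(P)=\big(\mu,\ p(A),\ \pi f_{\Theta(A)}\big),\qquad\mathcal G(\mu,y,h)=\mathcal N\big(\mu,\ \Theta(\Psi(h)+r_\tau(y))\big).$$
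On a chord between codes of $\mathcal M$, the mean is exact and $(y,h)=(y_\nu,\pi h_\nu)$. Since $\Psi(\pi h_\nu)+r(y_\nu)=A_t\in K$, the interpolation error is at most $C\eta\tau$.

The codes are bounded independently of $N$. After rescaling them into the unit ball, the chain rule shows that $\mathcal G$ is $C_1(1+\eta/\tau)$-smooth, with $C_1=C_1(n,\kappa)$. Put $\Lambda_0=2C_1$ and $\tau=2C_1\eta/\Lambda$. For $\Lambda\ge\Lambda_0$ the generator is $\Lambda$-smooth, and its error is at most $C\eta^2/\Lambda$. ∎
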